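# Common solutions of accretive inclusions and fixed point problems for generalized hybrid mappings in uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a uniformly convex Banach space with a uniformly Gâteaux differentiable norm, for instance $L^p$ with $1<p<\infty$. Let $S$ be a generalized hybrid mapping of a set $C\subset E$ into $E$. Let $B$ and $W$ be $m$-accretive operators with domains in $C$, and let $A:C\to E$ be such that $I-\ell A$ is nonexpansive for some $\ell>0$. Suppose that $\Omega=F(S)\cap(A+B)^{-1}0\cap W^{-1}0$ is nonempty. Let $V$ be $\overline\gamma$-strongly accretive and Lipschitzian, let $g$ be $k$-Lipschitzian, and let $\gamma\ge0$ satisfy $\gamma k<\overline\gamma$. We prove that the iteration of Takahashi, Wong and Yao, under their conditions on the parameters, converges strongly to the unique $z\in\Omega$ such that

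$$\langle (V-\gamma g)z,J(q-z)\rangle\ge0,\qquad\forall q\in\Omega .$$

Their theorem is the Hilbert space case. We assume neither Opial's condition nor weak continuity of the duality mapping $J$, and $S$ may be discontinuous. The averaging step can be omitted if the anchoring weights satisfy Wittmann's conditions, and the resolvent parameters may tend to zero slowly enough. An example shows that in $L^p[0,1]$, $p\ne2$, the two properties of $S$ used in the Hilbert space proof, quasi-nonexpansiveness and demiclosedness, do not imply convergence.

**MSC:** 47H06; 47H09; 47J25

**Keywords:** accretive operator; generalized hybrid mapping; Halpern iteration; uniformly convex Banach space; mean; variational inequality

## 1 Introduction

Let $E$ be a real Banach space and let $C\subset E$ be nonempty. A mapping $S:C\to E$ is *$(a,b)$-generalized hybrid* [1, 2], where $a,b\in\mathbb R$, if

$$a\|Sx-Sy\|^2+(1-a)\|x-Sy\|^2\le b\|Sx-y\|^2+(1-b)\|x-y\|^2,\qquad\forall x,y\in C. \tag{1.1}$$

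The pairs $(1,0)$, $(2,1)$ and $(\frac32,\frac12)$ give the nonexpansive, nonspreading and hybrid mappings. In this paper all these classes are defined by the norm. Such mappings can be discontinuous. For example, in any normed space, the mapping given by $Sx=0$ for $\|x\|\le3$ and $Sx=x/\|x\|$ for $\|x\|>3$ is nonspreading.

We write $F(S)$ for the fixed point set of $S$. Taking $x\in F(S)$ in (1.1) shows that a generalized hybrid mapping with a fixed point is *quasi-nonexpansive*: $\|Sy-x\|\le\|y-x\|$ for all $y\in C$ and $x\in F(S)$.

The basic result on Halpern's iteration [3] is due to Wittmann.

**Theorem 1** ([4]) *Let $C$ be a closed convex subset of a Hilbert space, and let $S:C\to C$ be nonexpansive with $F(S)\neq\emptyset$. Let $\{\alpha_n\}\subset(0,1)$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$. If $x_1=u\in C$ and $x_{n+1}=\alpha_nu+(1-\alpha_n)Sx_n$, then $\{x_n\}$ converges strongly to a fixed point of $S$.*

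Kurokawa and Takahashi [5] asked whether this holds for nonspreading mappings. Takahashi, Wong and Yao answered the question for an averaged form of the iteration, as a consequence of the following theorem.

**Theorem 2** ([6, Theorem 10]) *Let $C$ be a closed convex subset of a Hilbert space $H$. Let $S:C\to H$ be generalized hybrid, let $A:C\to H$ be $\alpha$-inverse strongly monotone, and let $B,W$ be maximal monotone with domains in $C$. Assume that $\Omega=F(S)\cap(A+B)^{-1}0\cap W^{-1}0\ne\emptyset$. Let $g$ be a $k$-contraction on $H$, let $V$ be $\overline\gamma$-strongly monotone and Lipschitzian on $H$, and let $0<\gamma<\overline\gamma/k$. Let $x_1\in H$ and*

$$x_{n+1}=\beta_nx_n+(1-\beta_n)\bigl\{\alpha_n\gamma g(x_n)+(I-\alpha_nV)S(I+\lambda_nB)^{-1}(I-\lambda_nA)(I+r_nW)^{-1}x_n\bigr\}, \tag{1.2}$$

*where $\alpha_n,\beta_n\in(0,1)$, $\lambda_n,r_n>0$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and*

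$$0<\liminf\beta_n\le\limsup\beta_n<1,\qquad\liminf r_n>0,\qquad0<\inf\lambda_n\le\sup\lambda_n<2\alpha .$$

*Then $\{x_n\}$ converges strongly to the unique fixed point of $P_\Omega(I-V+\gamma g)$.*

In Hilbert spaces, averaged schemes of this kind work for every quasi-nonexpansive $S$ such that $I-S$ is demiclosed at zero; see Maingé [7], and see [8] for related schemes with nonspreading mappings. Recently Sulaver [9] showed, for a scheme with one resolvent in a Hilbert space, that $r_n$ may tend to zero if $\alpha_n=o(r_n^2)$, and that the exponent $2$ is sharp.

In Banach spaces there is a parallel theory for *nonexpansive* mappings [10–13], which includes forward–backward splitting [14, 15]. There are also theorems for relatively nonexpansive mappings [16], in which both the class of mappings and the iteration are changed by means of the duality mapping. For the mappings (1.1), fixed point theorems are available [2]. However, we know of no strong convergence theorem of Halpern's type for them that applies in $L^p$.

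**Remark** The main step in such a theorem is an estimate $\limsup\langle u-z,J(x_n-z)\rangle\le0$, and both usual ways of obtaining it fail here.

- The first passes to a weak cluster point and uses demiclosedness. It needs a weakly sequentially continuous duality mapping, and $L^p[0,1]$ has none for $p\neq2$ [17]. Example 12 shows that demiclosedness is in fact insufficient.
- The second compares $x_n$ with the curve $z_t=tu+(1-t)Sz_t$. That curve comes from the contraction principle, which does not apply to a discontinuous $S$.

In this paper we prove Theorem 2 in every uniformly convex Banach space with a uniformly Gâteaux differentiable norm, with accretive operators in place of monotone ones (Theorem 8). We also weaken the conditions on the parameters. In particular, $\beta_n=0$ is allowed when $\{\alpha_n\}$ is as in Theorem 1, with no condition on the variation of $\{\lambda_n\}$ or $\{r_n\}$. It follows that Theorem 1 holds, without averaging, for all generalized hybrid mappings in these spaces (Theorem 9).

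The main tool is Lemma 7, which replaces the curve $z_t$ by a family of minimizers of mean square distances, indexed by a simplex. Their optimality condition has the form of Walras' law, so Brouwer's theorem can be applied as in the excess demand lemma of Gale and Nikaidô [18, 19]. We also use three established ideas: minimizing a mean of squared distances [1, 11], using shift-invariant means under Wittmann's conditions [12], and comparing the decrease of $\|x_n-z\|^2$ with $\alpha_n$ [9, 20].

## 2 Preliminaries

From now on, $E\ne\{0\}$ is a real uniformly convex Banach space with a uniformly Gâteaux differentiable norm. Its normalized duality mapping $J$ is single-valued and odd. For each $h\in E$, the function $x\mapsto\langle h,Jx\rangle$ is uniformly continuous on bounded sets. Moreover,

$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle,\qquad\forall x,y\in E; \tag{2.1}$$

see [21]. By [22, Theorem 2], for each $R>0$ there is a continuous strictly increasing function $\chi_R$ with $\chi_R(0)=0$ such that

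$$\Bigl\|\frac{x+y}2\Bigr\|^2\le\frac12\|x\|^2+\frac12\|y\|^2-\chi_R(\|x-y\|)\qquad\text{if }\|x\|,\|y\|\le R. \tag{2.2}$$

For $0\le s\le2$, put

$$\omega(s)=\inf\Bigl\{\|x\|^2-\Bigl\|\frac{x+y}2\Bigr\|^2:\ \|y\|\le\|x\|\le1,\ \|x-y\|\ge s\Bigr\}.$$

The function $\omega$ is nondecreasing, and $\omega(s)>0$ for $s>0$ by (2.2). Taking $\|x\|=1$ and $y=(1-s)x$ gives $\omega(s)\le s$ for $s\le1$.

Suppose that the modulus of convexity of $E$ satisfies $\delta_E(s)\ge cs^\nu$ with $\nu\ge2$. Then $\omega(s)\ge cs^\nu$, because the quantity in the infimum is at least $\|x\|^2\delta_E(s/\|x\|)$. In $L^p$ this holds with $\nu=\max\{2,p\}$ [23].

If $\|y\|\le\|x\|\le R$ and $0\le t\le1$, then

$$\|x\|^2-\|(1-t)x+ty\|^2\ge2t(1-t)R^2\omega(\|x-y\|/R). \tag{2.3}$$

Indeed, the left side is concave in $t$, is nonnegative at $t=0$ and $t=1$, and is at least $R^2\omega(\|x-y\|/R)$ at $t=\frac12$.

An operator $B\subset E\times E$ is *accretive* if $\|x-y\|\le\|x-y+t(x'-y')\|$ for all $x'\in Bx$, $y'\in By$ and $t\ge0$. Its resolvent $(I+rB)^{-1}$, $r>0$, is then single-valued and nonexpansive on the range $\operatorname{ran}(I+rB)$, and its fixed point set is $B^{-1}0$. If this range is $E$ for all $r>0$, then $B$ is *$m$-accretive*. A mapping $V$ is *$\overline\gamma$-strongly accretive*, where $\overline\gamma>0$, if $\langle Vx-Vy,J(x-y)\rangle\ge\overline\gamma\|x-y\|^2$ for all $x,y$ in its domain.

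In a Hilbert space, $m$-accretive means maximal monotone, and $A$ is $\alpha$-inverse strongly monotone exactly when $I-2\alpha A$ is nonexpansive.

**Lemma 3** *Let $Q$ be a resolvent of an accretive operator, and let $x,y$ be points of its domain with $\|x-y\|\le R$. Then*

$$\|x-y\|^2-\|Qx-Qy\|^2\ge R^2\omega\bigl(\|(x-y)-(Qx-Qy)\|/R\bigr).$$

*Proof* Accretivity gives $\|Qx-Qy\|\le\|\frac12(x-y)+\frac12(Qx-Qy)\|$ and $\|Qx-Qy\|\le\|x-y\|$. Now use the definition of $\omega$. □

The next lemma is the standard recursion lemma of [24], applied to $(\Lambda_n-c)^+$.

**Lemma 4** *Let $\Lambda_n,c\in\mathbb R$, $t_n\in[0,1]$ and $\sigma_n\ge0$, with $\sum t_n=\infty$ and $\sum\sigma_n<\infty$. If $\Lambda_{n+1}\le(1-t_n)\Lambda_n+ct_n+\sigma_n$ for all large $n$, then $\limsup\Lambda_n\le c$.*

## 3 Strong convergence theorems

Throughout this section, $D$ is a nonempty closed convex subset of $E$.

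A *mean* on a set $\mathcal I$ is a linear functional $m$ on $\ell^\infty(\mathcal I)$ such that $\inf f\le m(f)\le\sup f$ for every $f$. Limits along ultrafilters are examples. A mean $m$ and a bounded family $\{v_i\}_{i\in\mathcal I}\subset E$ define the *mean square*

$$\phi(y)=\tfrac12\,m_i\|y-v_i\|^2,\qquad y\in E .$$

Two bounded families with $m_i\|v_i-v_i'\|=0$ define the same mean square. A convex combination of mean squares is a mean square, built on the disjoint union of the index sets.

**Lemma 5** *Let $\phi$ be the mean square defined by $m$ and $\{v_i\}$.*

(i) *The function $\phi$ is convex and Gâteaux differentiable, with*
$$\langle h,\phi'(y)\rangle=m_i\langle h,J(y-v_i)\rangle .$$
*This expression is jointly norm continuous in $(h,y)$.*

(ii) *The function $\phi$ has a unique minimizer $c$ on $D$, called its* center. *Every minimizing sequence in $D$ converges strongly to $c$, and $\langle y-c,\phi'(c)\rangle\ge0$ for all $y\in D$.*

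*Proof* (i) By (2.1), the quotient $(\|x+th\|^2-\|x\|^2)/(2t)$ lies between $\langle h,Jx\rangle$ and $\langle h,J(x+th)\rangle$. Hence it tends to $\langle h,Jx\rangle$ as $t\to0$, uniformly for bounded $x$. This gives the formula. Joint continuity follows from $\|Jx\|=\|x\|$ and the uniform continuity of $\langle h,J\cdot\rangle$ on bounded sets.

(ii) The function $\phi$ is continuous and coercive. For $y,y'$ in a bounded set, (2.2) gives, with a suitable $R$,

$$\phi\bigl(\tfrac{y+y'}2\bigr)\le\tfrac12\phi(y)+\tfrac12\phi(y')-\tfrac12\chi_R(\|y-y'\|).$$

So every minimizing sequence is Cauchy and the minimizer is unique. The last assertion is the first-order optimality condition. □

Let $C\subset D$. We call a quasi-nonexpansive mapping $S:C\to D$ *centrally closed* if it has the following property. Whenever $\{v_i\}\subset C$ is bounded, $m_i\|v_i-Sv_i\|=0$, and the center $c$ of the corresponding mean square lies in $C$, we have $Sc=c$. This property takes the place of demiclosedness.

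Recall that $S$ satisfies *condition* (E) [25] if, for some $\mu\ge1$,

$$\|x-Sy\|\le\mu\|x-Sx\|+\|x-y\|,\qquad\forall x,y\in C .$$

**Lemma 6** *Let $C\subset D$, and let $S:C\to D$ have a fixed point.*

(i) *Suppose that $S$ is generalized hybrid and $\{v_i\}\subset C$ is bounded. If $\{v_i\}$ and $\{Sv_i\}$ define the same mean square $\phi$ with respect to $m$, then $\phi(Sy)\le\phi(y)$ for all $y\in C$.*

(ii) *If $S$ is generalized hybrid or satisfies condition* (E), *then $S$ is quasi-nonexpansive and centrally closed.*

(iii) *Suppose that $E$ is a Hilbert space, $C$ is closed and convex, $S$ is quasi-nonexpansive, and $I-S$ is demiclosed at zero. Then $S$ is centrally closed.*

*Proof* In both classes of (ii), taking $x\in F(S)$ in the defining inequality gives quasi-nonexpansiveness. In particular, $S$ maps bounded sets to bounded sets.

(i) Put $x=v_i$ in (1.1) and apply $m$.

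(ii) Suppose that $m_i\|v_i-Sv_i\|=0$. Then $\phi(Sy)\le\phi(y)$ for all $y\in C$. For generalized hybrid mappings this follows from (i). Under condition (E), square the defining inequality with $x=v_i$ and apply $m$. If the center $c$ lies in $C$, its uniqueness gives $Sc=c$.

(iii) Suppose that $m_i\|v_i-Sv_i\|=0$. The center $c$ is given by $\langle h,c\rangle=m_i\langle h,v_i\rangle$ for all $h$, and it lies in $C$. The set $F(S)$ is closed and convex [26], so we may put $p=P_{F(S)}c$.

Given $\varepsilon>0$, there is $\delta>0$ such that $\|v_i-Sv_i\|\le\delta$ implies $\langle c-p,v_i-p\rangle\le\varepsilon$. Otherwise demiclosedness would give a weak cluster point $v\in F(S)$ with $\langle c-p,v-p\rangle\ge\varepsilon$, which is impossible. Hence, for some constant $M$ and all $i$,

$$\langle c-p,v_i-p\rangle\le\varepsilon+M\delta^{-1}\|v_i-Sv_i\| .$$

Applying $m$ gives $\|c-p\|^2\le\varepsilon$. Thus $c=p\in F(S)$. □

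The next lemma produces the limit of the iteration, together with the estimate needed for convergence.

**Lemma 7** *Let $G:D\to E$ be continuous and $\kappa$-strongly accretive, with $(I-G)D\subset D$. Let $\emptyset\ne\Omega\subset D$, and let $\Phi$ be a convex set of mean squares such that*

(i) *every mean square defined by a bounded family in $\Omega$ belongs to $\Phi$;*

(ii) *the center of every $\phi\in\Phi$ belongs to $\Omega$.*

*Then there is $z\in\Omega$ such that*

$$\langle Gz,\phi'(z)\rangle\le0,\qquad\forall\phi\in\Phi. \tag{3.1}$$

*This $z$ is the only point of $\Omega$ satisfying $\langle Gz,J(q-z)\rangle\ge0$ for all $q\in\Omega$.*

*Proof* If $c$ is the center of a mean square $\phi$, then Lemma 5(ii) with $y=c-Gc$ gives

$$\langle Gc,\phi'(c)\rangle\le0. \tag{3.2}$$

We first solve finitely many of the inequalities (3.1). Let $\mathcal F=\{\phi_1,\dots,\phi_N\}\subset\Phi$. For $t$ in the standard simplex $\Sigma\subset\mathbb R^N$, let $c(t)\in\Omega$ be the center of $\phi^t=\sum_it_i\phi_i$.

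The functions $\phi^t$ are uniformly coercive, so the points $c(t)$ form a bounded set. If $t^j\to t$, then $\phi^{t^j}\to\phi^t$ uniformly on bounded sets, so $\{c(t^j)\}$ is a minimizing sequence for $\phi^t$. By Lemma 5, $c$ is norm continuous on $\Sigma$, and the functions

$$e_i(t)=\langle Gc(t),\phi_i'(c(t))\rangle$$

are continuous. By (3.2), $\sum_it_ie_i(t)\le0$ for all $t\in\Sigma$.

Put $\sigma(t)=\sum_ie_i(t)^+$. By Brouwer's theorem, the self-mapping

$$t\mapsto\Bigl(\frac{t_i+e_i(t)^+}{1+\sigma(t)}\Bigr)_{i=1}^N$$

of $\Sigma$ has a fixed point $t$. At this point $e_i(t)^+=\sigma(t)t_i$ for all $i$, and hence

$$\sum_i\bigl(e_i(t)^+\bigr)^2=\sum_ie_i(t)^+e_i(t)=\sigma(t)\sum_it_ie_i(t)\le0 .$$

Thus the point $z_{\mathcal F}=c(t)\in\Omega$ satisfies

$$\langle Gz_{\mathcal F},\phi'(z_{\mathcal F})\rangle\le0,\qquad\forall\phi\in\mathcal F. \tag{3.3}$$

We now pass to the limit in $\mathcal F$. For $q\in\Omega$, the function $\psi_q=\frac12\|\cdot-q\|^2$ belongs to $\Phi$, and $\psi_q'=J(\cdot-q)$. By (3.3) and strong accretivity,

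$$\kappa\|z_{\mathcal F}-q\|^2\le\langle Gq,J(q-z_{\mathcal F})\rangle\qquad\text{if }\psi_q\in\mathcal F. \tag{3.4}$$

Fix $p\in\Omega$, and let $\mathcal I$ be the set of finite subsets of $\Phi$ that contain $\psi_p$. By (3.4), $\|z_{\mathcal F}-p\|\le\|Gp\|/\kappa$ for all $\mathcal F\in\mathcal I$. Choose an ultrafilter $\mathcal U$ on $\mathcal I$ that contains the set $\{\mathcal F\in\mathcal I:\phi\in\mathcal F\}$ for each $\phi\in\Phi$. By (i), the function

$$\psi(y)=\tfrac12\lim_{\mathcal U}\|y-z_{\mathcal F}\|^2$$

belongs to $\Phi$. By (ii), its center $z$ belongs to $\Omega$. From (3.4) with $q=z$, Lemma 5(i) and (3.2), we obtain

$$\kappa\lim_{\mathcal U}\|z_{\mathcal F}-z\|^2\le\langle Gz,\psi'(z)\rangle\le0 .$$

So $z_{\mathcal F}\to z$ in norm along $\mathcal U$. By Lemma 5(i) and the continuity of $G$, (3.3) yields (3.1).

Taking $\phi=\psi_q$ in (3.1) gives the variational inequality. If $z'\in\Omega$ is another solution, adding the two inequalities gives $\langle Gz-Gz',J(z-z')\rangle\le0$, so $z=z'$. □

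We make the following assumptions on the data.

- **(H1)** $\emptyset\ne C\subset D$ and $S:C\to D$. The mapping $A:C\to E$ is such that $I-\ell A$ is nonexpansive for some $\ell>0$.
- **(H2)** $B$ and $W$ are accretive, with domains in $C$. Moreover, $D\subset\operatorname{ran}(I+rW)$ for $r>0$, and $(I-\lambda A)C\subset\operatorname{ran}(I+\lambda B)$ for $0<\lambda\le\ell$.
- **(H3)** $V:D\to E$ is $\overline\gamma$-strongly accretive and $L$-Lipschitzian, and $g:D\to E$ is $k$-Lipschitzian. The number $\gamma\ge0$ satisfies $\gamma k<\overline\gamma$, and $\gamma g(x)+y-Vy\in D$ for all $x,y\in D$.

If $D=E$ and $B,W$ are $m$-accretive, then the range conditions in (H2) and the last condition in (H3) hold automatically. A general $D$ is allowed so that self-mappings of arbitrary closed convex sets are covered too. We write $Q_\lambda=(I+\lambda B)^{-1}$ and $T_r=(I+rW)^{-1}$.

**Theorem 8** *Let $E$ be a uniformly convex Banach space with a uniformly Gâteaux differentiable norm, and let $D\subset E$ be closed and convex. Assume* (H1)–(H3), *and suppose that $\Omega=F(S)\cap(A+B)^{-1}0\cap W^{-1}0\neq\emptyset$. Let $\alpha_n\in(0,1)$, $\beta_n\in[0,1)$, $\lambda_n\in(0,\ell)$ and $r_n>0$. Put $\tau_n=(1-\beta_n)\alpha_n$ and $h_n=\min\{1,\lambda_n,r_n\}$, and suppose that*

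- **(P1)** *$\alpha_n\to0$ and $\sum\tau_n=\infty$;*
- **(P2)** *$\alpha_n=o(\ell-\lambda_n)$, and $\alpha_n=o(\omega(\varepsilon h_n))$ for every $\varepsilon\in(0,1]$.*

*Suppose also that one of the following holds:*

- **(a)** *$S$ is quasi-nonexpansive and centrally closed (for example, generalized hybrid), and $\alpha_n=o(\beta_n)$;*
- **(b)** *$S$ is generalized hybrid, and either $\sum|\tau_{n+1}-\tau_n|<\infty$ or $\tau_{n+1}/\tau_n\to1$.*

*Then, for every $x_1\in D$, the sequence*

$$x_{n+1}=\beta_nx_n+(1-\beta_n)\bigl\{\alpha_n\gamma g(x_n)+(I-\alpha_nV)SQ_{\lambda_n}(I-\lambda_nA)T_{r_n}x_n\bigr\}$$

*lies in $D$ and converges strongly to the unique $z\in\Omega$ such that*

$$\langle(V-\gamma g)z,J(q-z)\rangle\ge0,\qquad\forall q\in\Omega. \tag{3.5}$$

*Proof* Put $G=V-\gamma g$ and $\kappa=\overline\gamma-\gamma k>0$. Then $G$ is Lipschitzian and $\kappa$-strongly accretive, and $(I-G)D\subset D$. In both cases $S$ is quasi-nonexpansive.

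*Step 1: the point $z$.* The mappings $T=T_1:D\to C$ and $U=Q_\ell(I-\ell A):C\to C$ are nonexpansive, with fixed point sets $W^{-1}0$ and $(A+B)^{-1}0$. Let $\Phi$ be the set of mean squares $\phi$ that satisfy

$$\phi(Ty)\le\phi(y)\quad(y\in D),\qquad\phi(Uy)\le\phi(y)\quad(y\in C), \tag{3.6}$$

and the following further requirement:

- in case (a), $\phi$ can be defined by a mean $m$ and a bounded family $\{v_i\}\subset C$ with $m_i\|v_i-Sv_i\|=0$;
- in case (b), $\phi(Sy)\le\phi(y)$ for all $y\in C$.

The set $\Phi$ is convex and contains every mean square defined by points of $\Omega$.

Let $c$ be the center of some $\phi\in\Phi$. By (3.6) and the uniqueness of the center, $Tc=c$. Hence $c\in C$, and then also $Uc=c$. Finally $Sc=c$, by central closedness in case (a) and by uniqueness of the center in case (b). Thus $c\in\Omega$.

Lemma 7 now shows that (3.5) has a unique solution $z\in\Omega$, and that $z$ satisfies (3.1).

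*Step 2: boundedness.* Put

$$u_n=T_{r_n}x_n,\quad w_n=Q_{\lambda_n}(I-\lambda_nA)u_n,\quad s_n=Sw_n,\quad y_n=s_n+\alpha_n(\gamma g(x_n)-Vs_n).$$

If $x_n\in D$, these points are well defined, and $y_n$ is a convex combination of $s_n$ and $\gamma g(x_n)+s_n-Vs_n$. So $y_n\in D$ and $x_{n+1}=\beta_nx_n+(1-\beta_n)y_n\in D$.

With $\theta_n=\lambda_n/\ell$, put

$$v_n=u_n-z-\lambda_n(Au_n-Az)=(1-\theta_n)(u_n-z)+\theta_n\{(I-\ell A)u_n-(I-\ell A)z\}.$$

Since $z=T_{r_n}z=Q_{\lambda_n}(I-\lambda_nA)z=Sz$, we have

$$\|s_n-z\|\le\|w_n-z\|\le\|v_n\|\le\|u_n-z\|\le\|x_n-z\|. \tag{3.7}$$

Consequently $\|y_n-s_n\|\le\alpha_n\{(\gamma k+L)\|x_n-z\|+\|Gz\|\}$. Applying $J(y_n-z)$ to the identity

$$y_n-z+\alpha_n(Vy_n-Vz)=s_n-z+\alpha_n\{\gamma g(x_n)-\gamma g(z)-Gz\}+\alpha_n(Vy_n-Vs_n)$$

gives

$$(1+\alpha_n\overline\gamma)\|y_n-z\|\le\{1+\alpha_n\gamma k+\alpha_n^2L(\gamma k+L)\}\|x_n-z\|+\alpha_n(1+\alpha_nL)\|Gz\| .$$

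For large $n$, the right side is at most $(1+\alpha_n\overline\gamma-\alpha_n\kappa/2)\|x_n-z\|+2\alpha_n\|Gz\|$. For such $n$, both $\|y_n-z\|$ and $\|x_{n+1}-z\|$ are at most $\max\{\|x_n-z\|,4\|Gz\|/\kappa\}$.

Hence there is $R>0$ with $\|x_n-z\|\le R$ for all $n$. The other sequences of points defined above are then bounded too.

*Step 3: the residuals.* Put

$$\Gamma_n=\|x_n-z\|^2,\qquad\bar x_n=\beta_nx_n+(1-\beta_n)s_n,\qquad d_n=\frac{\Gamma_n-\|\bar x_n-z\|^2}{1-\beta_n}.$$

By convexity, $d_n\ge\Gamma_n-\|s_n-z\|^2$. So $d_n$ dominates the difference of the squares of any two consecutive terms of (3.7). Lemma 3 gives

$$\frac{d_n}{R^2}\ge\omega\Bigl(\frac{\|x_n-u_n\|}R\Bigr),\qquad\frac{d_n}{R^2}\ge\omega\Bigl(\frac{\|u_n-w_n-\lambda_n(Au_n-Az)\|}R\Bigr). \tag{3.8}$$

Applying (2.3) to $v_n$ and to $\bar x_n-z$ gives

$$\frac{d_n}{R^2}\ge2\theta_n(1-\theta_n)\,\omega\Bigl(\frac{\ell\|Au_n-Az\|}R\Bigr),\qquad\frac{d_n}{R^2}\ge2\beta_n\,\omega\Bigl(\frac{\|x_n-s_n\|}R\Bigr). \tag{3.9}$$

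Let $\eta_n=1$ in case (a) and $\eta_n=\beta_n$ in case (b), and define

$$\rho_n=\min\Bigl\{1,\ \Bigl(1+\frac1{r_n}\Bigr)\|x_n-u_n\|+\frac{\|u_n-w_n\|}{\lambda_n}+\eta_n\|x_n-s_n\|\Bigr\}.$$

We claim that, for all $K,\varepsilon>0$,

$$K\rho_n\le\frac{d_n}{\alpha_n}+\varepsilon\qquad\text{for all large }n. \tag{3.10}$$

If not, there is a subsequence on which $d_n<K\alpha_n$ and $\rho_n>\varepsilon/K$. We argue along it. By (3.8) and (P2),

$$\|x_n-u_n\|=o(h_n),\qquad\|u_n-w_n-\lambda_n(Au_n-Az)\|=o(h_n).$$

Since $\omega(h_n)\le h_n\le\lambda_n$, (P2) also gives $\alpha_n=o(\theta_n(1-\theta_n))$. Thus $Au_n-Az\to0$ by (3.9), and hence $\|u_n-w_n\|/\lambda_n\to0$.

In case (a), the second inequality in (3.9) gives $\|x_n-s_n\|\to0$. In case (b), it gives $\beta_n\omega(\|x_n-s_n\|/R)\to0$, and hence $\beta_n\|x_n-s_n\|\to0$. In both cases $\rho_n\to0$ along the subsequence. This contradiction proves (3.10).

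Next we record what $\rho_n$ controls. All the sequences of points are bounded, so truncation at $1$ affects only the constants below. We have

$$x_{n+1}=\bar x_n+\tau_n(\gamma g(x_n)-Vs_n), \tag{3.11}$$

so there is a constant $M$ such that

$$\|x_n-w_n\|\le M\rho_n,\qquad\eta_n\|x_n-s_n\|\le M\rho_n,\qquad\|x_{n+1}-s_n\|\le M(\rho_n+\tau_n). \tag{3.12}$$

The inclusions $(x_n-u_n)/r_n\in Wu_n$ and $(u_n-w_n)/\lambda_n-Au_n\in Bw_n$ can be rewritten as

$$u_n=(I+W)^{-1}\Bigl(u_n+\frac{x_n-u_n}{r_n}\Bigr),\qquad w_n=Q_\ell\Bigl((I-\ell A)u_n+\Bigl(\frac\ell{\lambda_n}-1\Bigr)(u_n-w_n)\Bigr).$$

The resolvents and $I-\ell A$ are nonexpansive. So, for each fixed $y$, there is a constant $M_y$ such that

$$\begin{aligned}\|w_n-Ty\|&\le\|w_n-y\|+M_y\rho_n&&(y\in D),\\ \|w_n-Uy\|&\le\|w_n-y\|+M_y\rho_n&&(y\in C).\end{aligned} \tag{3.13}$$

*Step 4: the main estimate.* Put $f_n=\langle Gz,J(z-x_{n+1})\rangle$; this sequence is bounded. Fix $\varepsilon>0$. We claim that there are $K,N\in\mathbb N$, with $N=1$ in case (a), such that

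$$\frac1N\sum_{j=0}^{N-1}(f_{n+j}-K\rho_{n+j})\le\varepsilon\qquad\text{for all large }n. \tag{3.14}$$

Suppose not. Put $N_i=1$ in case (a) and $N_i=i$ in case (b). For each $i\in\mathbb N$ there is $n_i\ge i$ with

$$\frac1{N_i}\sum_{j=0}^{N_i-1}(f_{n_i+j}-i\rho_{n_i+j})>\varepsilon .$$

Take a free ultrafilter on $\mathbb N$, and define a mean on $\mathbb N$ by letting $m(\xi)$ be the limit of $N_i^{-1}\sum_{j<N_i}\xi_{n_i+j}$ along it. This mean vanishes on null sequences, and

$$m(f)\ge\varepsilon,\qquad m(\rho)=0 .$$

In case (b) it is also shift-invariant.

Let $\phi(y)=\frac12m_n\|y-w_n\|^2$. By (3.12), the sequences $\{w_n\}$ and $\{x_n\}$ define the same mean square, and so do $\{s_n\}$ and $\{x_{n+1}\}$. In case (a), (3.12) also gives $m_n\|x_n-s_n\|=0$. In case (b), $\{x_n\}$ and $\{x_{n+1}\}$ define the same mean square by shift-invariance. So, in both cases, all four sequences define $\phi$.

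By (3.13), $\phi$ satisfies (3.6). In case (a) we have $m_n\|w_n-Sw_n\|=0$. In case (b), Lemma 6(i) applied to $\{w_n\}$ gives $\phi(Sy)\le\phi(y)$ for all $y\in C$. Therefore $\phi\in\Phi$. Computing $\phi'$ from the sequence $\{x_{n+1}\}$ and using (3.1), we get

$$\varepsilon\le m(f)=\langle Gz,\phi'(z)\rangle\le0 .$$

This contradiction proves (3.14).

*Step 5: convergence.* Note that $\|\bar x_n-z\|^2=\Gamma_n-\tau_nd_n/\alpha_n$. By (2.1) and (3.11),

$$\Gamma_{n+1}\le\Gamma_n-\tau_n\frac{d_n}{\alpha_n}+2\tau_n\langle\gamma g(x_n)-Vs_n,J(x_{n+1}-z)\rangle .$$

Write

$$\gamma g(x_n)-Vs_n=\gamma(g(x_n)-g(z))-(Vx_{n+1}-Vz)+(Vx_{n+1}-Vs_n)-Gz .$$

Using (H3) and (3.12), and putting $M_1=2LMR$, we obtain

$$\{1+(2\overline\gamma-\gamma k)\tau_n\}\Gamma_{n+1}\le(1+\gamma k\tau_n)\Gamma_n+\tau_n\Bigl(2f_n+M_1\rho_n+M_1\tau_n-\frac{d_n}{\alpha_n}\Bigr).$$

Let $\varepsilon,K,N$ be as in (3.14), and put $e_n=f_n-K\rho_n$. Apply (3.10) with $2K+M_1$ in place of $K$, and then divide by the factor on the left. Since $\{\Gamma_n\}$ and $\{e_n\}$ are bounded, for large $n$ we have

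$$\Gamma_{n+1}\le(1-2\kappa\tau_n)\Gamma_n+\tau_n(2e_n+\varepsilon)+O(\tau_n^2). \tag{3.15}$$

Define the bounded sequence

$$c_n=\sum_{j=0}^{N-1}\Bigl(1-\frac{j+1}N\Bigr)e_{n+j}.$$

Then $c_n-c_{n+1}=e_n-N^{-1}\sum_{j<N}e_{n+j}$. So (3.14) says that $e_n\le\varepsilon+c_n-c_{n+1}$ for large $n$. With $\Lambda_n=\Gamma_n+2\tau_{n-1}c_n$, (3.15) becomes

$$\Lambda_{n+1}\le(1-2\kappa\tau_n)\Lambda_n+3\varepsilon\tau_n+2(\tau_n-\tau_{n-1})c_n+o(\tau_n).$$

In case (a), $N=1$ and $c_n=0$. In case (b), the term $(\tau_n-\tau_{n-1})c_n$ is either absolutely summable or $o(\tau_n)$. In both cases, Lemma 4 gives $\limsup\Lambda_n\le2\varepsilon/\kappa$. Since $\Lambda_n-\Gamma_n\to0$ and $\varepsilon$ is arbitrary, $\Gamma_n\to0$. □

**Remark** (1) In case (a), the condition $\alpha_n=o(\beta_n)$ was used only in the proof of (3.10), to obtain $x_n-s_n\to0$ along a subsequence. It can therefore be dropped if $x_n-s_n\to0$ is known for some other reason.

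(2) As in [9], exceptional indices may be allowed. It suffices that (P2), and $\alpha_n=o(\beta_n)$ in case (a), hold as $n\to\infty$ outside a set $Z$ with $\sum_{n\in Z}\tau_n<\infty$. Indeed, (3.10) then holds with an extra term $K$ for $n\in Z$, which adds only a summable error to (3.15).

(3) By [9, Example 5.2], $o$ cannot be replaced by $O$ in the condition that (P2) places on $r_n$, even in the Euclidean plane. We make no claim that (P2) is sharp in other spaces.

## 4 Applications

Theorem 2 is the special case of Theorem 8(a) in which $D=E=H$ and $\ell=2\alpha$. Under its hypotheses, $h_n$, $\ell-\lambda_n$, $\beta_n$ and $1-\beta_n$ are bounded away from zero, so all the parameter conditions hold. By Lemma 6, Theorem 8(a) also covers mappings with condition (E) in all our spaces, and demiclosed quasi-nonexpansive mappings in Hilbert spaces.

We next consider Halpern's original iteration, which is the subject of the question in [5].

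**Theorem 9** *Let $C$ be a closed convex subset of a uniformly convex Banach space with a uniformly Gâteaux differentiable norm. Let $S:C\to C$ be $(a,b)$-generalized hybrid with $F(S)\ne\emptyset$. Let $u,x_1\in C$ and*

$$x_{n+1}=\alpha_nu+(1-\alpha_n)Sx_n,$$

*where $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Assume one of the following:*

(i) *$\sum|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_{n+1}/\alpha_n\to1$;*

(ii) *$a+b>1$ and $b\le1$, as is the case for nonspreading and for hybrid mappings.*

*Then $\{x_n\}$ converges strongly to the unique $z\in F(S)$ such that $\langle u-z,J(q-z)\rangle\le0$ for all $q\in F(S)$.*

*Proof* In Theorem 8, take $D=C$, $A=0$, $B=W=C\times\{0\}$, $V=I$, $g\equiv u$, $\gamma=1$, $k=0$ and $\ell=2$. Let $\lambda_n=r_n=1$ and $\beta_n=0$. Then (H1)–(H3), (P1) and (P2) hold, and $s_n=Sx_n$. Under (i), case (b) applies.

Assume (ii). By Lemma 6(ii) and Remark (1) above, it suffices to show that $x_n-Sx_n\to0$. The sequence $\{x_n\}$ is bounded, because $\|x_{n+1}-q\|\le\max\{\|u-q\|,\|x_n-q\|\}$ for $q\in F(S)$. Hence $x_{n+1}-Sx_n\to0$. Adding (1.1) to the same inequality with $x$ and $y$ interchanged gives

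$$2a\|Sx-Sy\|^2\le(a+b-1)\bigl(\|Sx-y\|^2+\|x-Sy\|^2\bigr)+2(1-b)\|x-y\|^2 .$$

All the coefficients here are nonnegative. Put $\Delta_i=\limsup_n\|x_{n+i}-x_n\|^2$ for $i\ge0$. Taking $x=x_{n+i}$ and $y=x_n$, we obtain

$$2a\Delta_i\le(a+b-1)(\Delta_{i+1}+\Delta_{i-1})+2(1-b)\Delta_i,\qquad i\ge1 .$$

Thus $2\Delta_i\le\Delta_{i+1}+\Delta_{i-1}$. Since $\Delta_0=0$, this gives $\Delta_i\ge i\Delta_1$. As $\{\Delta_i\}$ is bounded, $\Delta_1=0$, and so $x_n-Sx_n\to0$. □

In $L^p$ the conditions on the parameters are explicit.

**Theorem 10** *Let $E=L^p$ with $1<p<\infty$, and put $\nu=\max\{2,p\}$. Assume* (H1)–(H3) *with $D=E$. Suppose that $S$ is generalized hybrid and $\Omega\neq\emptyset$. Let $\alpha_n\in(0,1)$, $\beta_n\in[0,1)$, $\lambda_n\in(0,\ell)$ and $r_n>0$ satisfy*

$$\sum(1-\beta_n)\alpha_n=\infty,\qquad\alpha_n=o\bigl(\min\{1,\ r_n^\nu,\ \lambda_n^\nu,\ \ell-\lambda_n\}\bigr).$$

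*Suppose that either $\alpha_n=o(\beta_n)$, or $\beta_n\equiv0$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$. Then the sequence* (1.2) *converges strongly to the solution of* (3.5).

*Proof* The space $L^p$ is uniformly convex and uniformly smooth, and $\omega(s)\ge cs^\nu$ for some $c>0$. So (P1) and (P2) hold, and Theorem 8 applies. □

For equilibrium problems we obtain a version of [6, Theorem 15] without averaging. Let $C$ be a closed convex subset of a Hilbert space $H$. Let $f:C\times C\to\mathbb R$ satisfy the usual conditions, for all $x,y,v\in C$:

- $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$;
- $\limsup_{t\downarrow0}f(tv+(1-t)x,y)\le f(x,y)$;
- $f(x,\cdot)$ is convex and lower semicontinuous.

Put $EP(f)=\{x\in C:f(x,y)\ge0\text{ for all }y\in C\}$.

**Theorem 11** *Let $C$ and $f$ be as above, and let $S:C\to H$ be generalized hybrid with $\Omega=F(S)\cap EP(f)\ne\emptyset$. Let $V,g,\gamma$ satisfy* (H3) *with $D=H$. Let $\{\alpha_n\}$ be as in Theorem 1, and let $r_n>0$ satisfy $\alpha_n=o(r_n^2)$. Starting from $x_1\in H$, define $u_n\in C$ and $x_{n+1}$ by*

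$$f(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad(\forall y\in C),\qquad x_{n+1}=\alpha_n\gamma g(x_n)+(I-\alpha_nV)Su_n .$$

*Then $\{x_n\}$ converges strongly to the unique fixed point of $P_\Omega(I-V+\gamma g)$.*

*Proof* By [27], there is a maximal monotone operator $W$ with domain in $C$ such that $W^{-1}0=EP(f)$ and $u_n=(I+r_nW)^{-1}x_n$. Apply Theorem 8(b) with $A=0$, with $B$ the normal cone operator of $C$, and with $\ell=2$, $\lambda_n=1$ and $\beta_n=0$. □

Finally, we show that central closedness in Theorem 8(a) cannot be replaced by demiclosedness.

**Example 12** *Let $E=L^p[0,1]$, where $1<p<\infty$ and $p\ne2$. There are a quasi-nonexpansive mapping $S:E\to E$, points $u,x_1\in E$ and $n_0\in\mathbb N$ with the following properties. The mapping $I-S$ is demiclosed at zero and $F(S)=\{0\}$, but the sequence*

$$x_{n+1}=\tfrac12x_n+\tfrac12\{\alpha_nu+(1-\alpha_n)Sx_n\},\qquad\alpha_n=\frac1{n+n_0},$$

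*has no strongly convergent subsequence.*

*Proof* Choose a $1$-periodic $C^1$ function $\psi$ with

$$\int_0^1\psi=0,\qquad\int_0^1|\psi|^p=1,\qquad c:=\int_0^1|\psi|^{p-1}\operatorname{sgn}\psi\ne0 .$$

Such a function is obtained by mollifying and normalizing the periodic step function equal to $2$ on $[0,\frac13)$ and to $-1$ on $[\frac13,1)$. Here we use that $2^{p-1}\ne2$.

Put $t_1=1$, $t_{n+1}=t_n+1/(2n\|\psi'\|_\infty)$ and $v_n(\xi)=\psi(t_n\xi)$. Then $t_n\to\infty$, so

$$v_n\rightharpoonup0,\qquad\|v_n\|\to1,\qquad\langle1,Jv_n\rangle\to c,\qquad\|v_{n+1}-v_n\|\le\frac1{2n}.$$

The $v_n$ are distinct. Indeed, if $v_i=v_n$ with $i<n$, then $\psi(\xi)=\psi(\xi t_i/t_n)$ on $[0,1]$, and iterating this identity would make $\psi$ constant.

Let $u$ be the constant function $3/c$. For $n\ge2$, put

$$b_n=v_n-u+2n(v_{n+1}-v_n),\qquad s_n=v_n+\frac{b_n}{n-1}.$$

The sequence $\{b_n\}$ is bounded, and $\limsup\langle b_n,Jv_n\rangle\le1-3+1=-1$. In $L^p$, the mapping $J$ is uniformly norm continuous on bounded sets, so $\|Js_n-Jv_n\|\to0$. By (2.1), there is $n_0$ such that

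$$\|s_n\|^2\le\|v_n\|^2+\frac2{n-1}\langle b_n,Js_n\rangle<\|v_n\|^2,\qquad\forall n>n_0 .$$

Define $Sv_n=s_n$ for $n>n_0$, and $Sx=0$ at all other points. Then $S$ is quasi-nonexpansive and $F(S)=\{0\}$.

To check demiclosedness, suppose that $y_j\rightharpoonup y$ and $y_j-Sy_j\to0$. If infinitely many $y_j$ lie outside $\{v_n:n>n_0\}$, then those terms tend to $0$. Otherwise $y_j=v_{n_j}$ for large $j$, and $n_j\to\infty$ because $s_n\ne v_n$ for each $n>n_0$. In both cases $y=0$.

Lastly, the definition of $s_n$ gives

$$v_{n+1}=\tfrac12v_n+\tfrac12\Bigl\{\tfrac1nu+\bigl(1-\tfrac1n\bigr)s_n\Bigr\}.$$

So the iteration started at $x_1=v_{n_0+1}$ is $x_n=v_{n+n_0}$. This sequence converges weakly to $0$, while its norms tend to $1$. □
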